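# THE PRICE OF NONSEPARABLE COVARIANCE IN TUCKER LOW-RANK CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Tucker low-rank classification model combines a low-rank mean difference with a separable covariance. We study how much of its efficiency survives when the covariance is a sum of $k$ Kronecker products with condition number $\kappa$. For $p\times p$ predictors and every fixed $k\ge3$, the minimax excess misclassification risk is of order $p\min(\sqrt\kappa,p)/n$, up to logarithmic factors. The same rate governs estimation of the covariance in squared relative spectral error. In particular, at condition number $p^2$ no method improves in order on vectorized discriminant analysis, even if the mean difference is known and has rank one. For $k\le2$, the condition number has no effect on the classification rate, for tensors of any order. The classification results allow mode-wise sparsity. The upper bound approximates the least accurately estimated direction by random low-rank matrices. The lower bound constructs a three-term covariance with an isolated, nearly null direction of high rank.

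*Key words and phrases:* Condition number; Discriminant analysis; Kronecker rank; Minimax rate; Separable covariance.

## 1. Introduction

Multichannel recordings, images and gene-by-time profiles often have far more entries than there are subjects. For a $p\times p$ predictor, linear discriminant analysis (LDA) on the vectorized data needs a sample of order $p^2$. The Tucker low-rank classification (TLC) model of Li, Mai and Zhang (2023+) lowers this requirement by assuming that the mean difference has low Tucker rank and that the covariance is a single Kronecker product. Together, the two assumptions make the Bayes rule low rank.

Separability is a strong assumption, and it can be rejected by data (Aston et al., 2017). Its usual relaxation is a sum of a few Kronecker products (Bijma et al., 2005; Tsiligkaridis and Hero, 2013; Masak et al., 2023). The inverse of such a sum need not preserve low rank, so it is unclear whether any gain over vectorization remains. Counting parameters does not decide the matter, because even a separable covariance has order $p^2$ of them.

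We answer this question for matrix predictors. The sample size needed to come close to the Bayes risk is of order

$$
p\quad\text{with one or two terms},\qquad\quad p\min(\sqrt\kappa,\,p)\quad\text{with three or more},
$$

where $\kappa$ is the condition number and the second statement holds up to logarithmic factors. The exponent $1/2$ is not visible to a standard perturbation argument. A spectral error bound of order $\|\Sigma\|_{\rm op}\sqrt{p/n}$ would lead to the requirement $n\gtrsim\kappa^2p$. For tensors of higher order, we prove the first statement and the lower bound in the second.

Three lines of work are closest to ours. The first is the theory of tensor discriminant analysis (Pan et al., 2019; Min et al., 2023; Chen et al., 2024), which assumes separability. The second estimates a separable covariance in relative error without eigenvalue conditions (Franks et al., 2021; He and Cheng, 2026). We use the same kind of loss and show that this freedom from conditioning is lost at three terms. The third estimates sums of Kronecker products in the Frobenius norm (Tsiligkaridis and Hero, 2013; Puchkin and Rakhuba, 2024). For square predictors, those bounds give no relative spectral guarantee when $n\ll p^2$, and Puchkin and Rakhuba (2024) ask whether the structure helps in the operator norm.

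## 2. Notation and Preliminaries

We identify tensors with their vectorizations. The entrywise inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$, and $\|\cdot\|_{\rm op}$ is the spectral norm. The operator $A_1\otimes\cdots\otimes A_M$ multiplies a tensor by $A_m$ along mode $m$, so $(A\otimes A')X=AXA'^{\rm T}$ for matrices. An operator has *Kronecker rank* at most $k$ if it is a sum of $k$ such products with symmetric factors. The set of $p\times R$ matrices with orthonormal columns is $\mathbb O^{p\times R}$.

Write $\Sigma[x]=\langle x,\Sigma x\rangle$. For positive definite operators, $d_T(\Sigma,\Sigma')$ is the least $\epsilon$ with $e^{-\epsilon}\Sigma\preceq\Sigma'\preceq e^{\epsilon}\Sigma$. This is a metric. When it is at most one, it is equivalent to $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{\rm op}$.

The constants $c,C$ and those in $\lesssim$ depend only on the order $M$, the Kronecker rank $k$ and the Tucker rank $r$. For a set $\mathcal T$, let $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle|$ with $g$ standard normal. We use two standard facts.

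**Lemma 1.** *Let $f$ be a vector-valued polynomial of degree at most $a$ in $\nu$ variables, and let $\mathcal T=\{f(\theta)/\|f(\theta)\|_F:f(\theta)\ne0\}$. For $0<\zeta\le1$, the set $\mathcal T$ contains a $\zeta$-net of size at most $(C/\zeta)^{C\nu\log(ea)}$. Moreover, $w(\mathcal T)^2\le C\nu\log(ea)$.*

**Lemma 2** (Liaw et al., 2017). *Let $S$ be the sample second moment of $n$ independent $N(0,\Omega)$ vectors with $\Omega\preceq4I$, and let $\mathcal T$ lie in the unit ball. For $u\ge1$, with probability at least $1-e^{-u}$,*

$$
\sup_{x\in\mathcal T}\big|S[x]^{1/2}-\Omega[x]^{1/2}\big|\le C\{w(\mathcal T)+\sqrt u\}/\sqrt n .
$$

## 3. The Model

### 3.1 TLC with Several Kronecker Terms

Let $Y$ be uniform on $\{1,2\}$ and let $X\in\mathbb R^{p_1\times\cdots\times p_M}$, $M\ge2$. We assume

$$
X\mid(Y=y)\sim N(\mu_y,\Sigma),\qquad \Sigma=\sum_{l=1}^kA_{l1}\otimes\cdots\otimes A_{lM},\tag{3.1}
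$$

with symmetric $A_{lm}$, and that $\delta=\mu_2-\mu_1$ has all Tucker ranks at most $r$. The training sample has $n$ observations from each class.

The case $k=1$ is the binary TLC model. Two terms allow a separable component plus white noise, and a third allows another source of variation with its own mode-wise covariances.

### 3.2 The Bayes Rule and Sparsity

The Bayes rule predicts class 2 when $\langle B,X-(\mu_1+\mu_2)/2\rangle>0$, where $B=\Sigma^{-1}\delta$. Its risk is $\Phi(-\Delta/2)$, where $\Delta^2=\langle\delta,B\rangle$.

As in the TLC model, we let $B$ vanish outside a block $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_M$ with $|\mathcal S_m|=s_m$. The modes are ordered so that $s_1\ge\cdots\ge s_M\ge2$. The choice $s_m=p_m$ imposes no sparsity.

Restriction to a block does not increase the Tucker ranks or the Kronecker rank, and it preserves eigenvalue bounds. On the true block, $B_{\mathcal S}=\Sigma_{\mathcal{SS}}^{-1}\delta_{\mathcal S}$. The central task is therefore to estimate a covariance on $\mathbb R^{s_1\times\cdots\times s_M}$ in the metric $d_T$.

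## 4. Estimation Procedure

In Sections 4.1 and 4.2, $S$ is the sample second moment of $n$ independent $N(0,\Sigma)$ tensors of size $s_1\times\cdots\times s_M$, and $C_0$ is a sufficiently large constant. Each estimator is a solution of a system of inequalities. If there is no solution, we return the identity.

### 4.1 Estimation of $\Sigma$ by Matching Variances

Choose a positive definite $\widehat\Sigma$ of Kronecker rank at most $k$ such that

$$
\big|\log(\widehat\Sigma[x]/S[x])\big|\le\tau\quad\text{for all }x\in\mathcal W.\tag{4.1}
$$

For $k\le2$, we take $\tau^2=C_0s_1/n$ and let $\mathcal W$ be the set of rank-one tensors. This small set is enough.

**Proposition 1.** *Let $\Sigma,\Sigma'$ be positive definite with Kronecker rank at most two. If $|\log(\Sigma'[x]/\Sigma[x])|\le\epsilon$ for all rank-one $x$, then $d_T(\Sigma,\Sigma')\le2^{M+1}\epsilon$.*

For $k\ge3$ and $M\ge3$, we take $\tau^2=C_0s_1^2\log s_1/n$. The set $\mathcal W$ then consists of all $W^{-1}x$, where $x$ has rank one and $W$ is invertible with Kronecker rank at most $2k$.

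### 4.2 Estimation of $\Sigma$ for Matrix Predictors

Let $M=2$, $k\ge3$ and $I\preceq\Sigma\preceq\kappa I$. If $\kappa\ge s_2^2$, we use $S$. Otherwise we repeatedly refine a pilot estimate.

Given a positive definite pilot $\Gamma$, write $\overline W=\Gamma^{-1/2}W\Gamma^{-1/2}$. Put $k'=k+1$, $J=\lceil\log_2(s_2+1)\rceil$ and $\tau^2=C_0s_1\log s_1/n$. Let $\|\cdot\|_{\mathcal T}$ be the norm whose unit ball is the convex hull of

$$
\mathcal T=\{\Gamma^{-1/2}T/\|\Gamma^{-1/2}T\|_F:\ 1\le{\rm rank}(T)\le2k'J\}.
$$

Call $\Sigma'$ *admissible* if it has Kronecker rank at most $k'$, satisfies $\Gamma/4\preceq\Sigma'\preceq4\Gamma$, and obeys

$$
\big|\overline S[b]^{1/2}-\overline{\Sigma'}[b]^{1/2}\big|\le\tau\|b\|_{\mathcal T}\quad\text{for all }b,\tag{4.2}
$$

$$
\big|\langle F,\Gamma^{-1/2}(S-\Sigma')(U\otimes V)\rangle\big|\le\|\Gamma\|_{\rm op}^{1/2}\big(\tau\sqrt R\,\|F\|_F+\tau^2R\,\|F\|_{\rm op}\big).\tag{4.3}
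$$

We require (4.3) for all $R\le s_2$, $U\in\mathbb O^{s_1\times R}$, $V\in\mathbb O^{s_2\times R}$ and $F=\Gamma^{-1/2}E(U\otimes V)$, where $E$ has Kronecker rank at most $2k'$.

The following deterministic result is the source of the exponent $1/2$.

**Proposition 2.** *If $\Gamma$ has condition number $\gamma$, then any two admissible operators satisfy $\|\overline{\Sigma'}-\overline{\Sigma''}\|_{\rm op}\le13\,\tau\gamma^{1/4}$.*

We obtain pilots by repeatedly halving a ridge, a device familiar from iterative row sampling (Li, Miller and Peng, 2013). Let $j_*=\lceil\log_2\kappa\rceil$, let $t_j=2^{-j}\kappa$ for $0\le j\le j_*$, and let $t_{j_*+1}=0$. Split the sample into $j_*+2$ equal batches and start from $\Gamma=\kappa I$.

At stage $j$, add independent $N(0,t_jI)$ noise to a fresh batch, compute $S$ and $\tau$ from that batch, and replace $\Gamma$ by any admissible operator. The last output is $\widehat\Sigma$.

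### 4.3 The Estimator of $B$

Split each class into three equal folds. Within a fold, differences of disjoint pairs from one class, divided by $\sqrt2$, are independent $N(0,\Sigma)$ tensors.

For every block $\mathcal S$ of size $s_1\times\cdots\times s_M$, compute $\widehat\Sigma_{\mathcal S}$ from the first fold. Let $\tilde\delta$ and $\tilde\mu$ be the difference and the average of the class means in the second fold. Define

$$
\widehat\delta_{\mathcal S}\in\arg\min_T\ \widehat\Sigma_{\mathcal S}^{-1}[\tilde\delta_{\mathcal S}-T],\qquad \widehat B_{\mathcal S}=\widehat\Sigma_{\mathcal S}^{-1}\widehat\delta_{\mathcal S},
$$

where $T$ has Tucker ranks at most $r$, and extend $\widehat B_{\mathcal S}$ by zeros.

The third fold gives a mean difference $\check\delta$ and a second moment $\check S$ of paired differences. Let $\widehat B$ be the candidate that minimizes $\check S[\widehat B_{\mathcal S}]-2\langle\widehat B_{\mathcal S},\check\delta\rangle$. We classify by the sign of $\langle\widehat B,X-\tilde\mu\rangle$.

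## 5. Theory

We consider model (3.1) under the following conditions:

(C1) $\delta$ has Tucker ranks at most $r$, and $1\le\Delta\le3$;

(C2) $B$ is supported on a block of size $s_1\times\cdots\times s_M$;

(C3) $\Sigma$ has Kronecker rank at most $k$, and $I\preceq\Sigma\preceq\kappa I$.

Condition (C1) keeps the Bayes risk away from $0$ and $1/2$. The lower bound in (C3) fixes the scale, and $\kappa=\infty$ is allowed. We need no irrepresentability condition and no lower bound on the singular values of $\delta$. Put

$$
\omega=\min(\sqrt\kappa,\,s_2),\qquad v=\sum_{m=1}^Ms_m\log(ep_m/s_m).
$$

We start with covariance estimation from $n$ centered observations of size $s_1\times\cdots\times s_M$. Let $\mathcal D_n$ be the infimum of all $\varepsilon$ for which some estimator satisfies $1\wedge d_T^2(\widehat\Sigma,\Sigma)\le\varepsilon$ with probability at least $0.9$, for every $\Sigma$ obeying (C3).

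**Theorem 1.**

*(a) If $k\le2$, then $\mathcal D_n\lesssim s_1/n$ for every $M$ and $\kappa$.*

*(b) If $k\ge3$, $\kappa\ge3$ and $M=2$, then*

$$
1\wedge\frac{s_1\omega}{n}\ \lesssim\ \mathcal D_n\ \lesssim\ 1\wedge\frac{s_1\omega\log^2s_1}{n}.
$$

*(c) If $k\ge3$, $\kappa\ge3$ and $M\ge3$, the same lower bound holds, and $\mathcal D_n\lesssim s_1^2\log s_1/n$.*

Part (b) shows that the structure gives a polynomial gain over the sample covariance whenever $\kappa$ is polynomially smaller than $s_2^2$ and $s_1\asymp s_2$. It gives no gain in order once $\kappa\ge s_2^2$.

Define $\mathcal R_n$ in the same way under (C1)–(C3), with the excess misclassification risk as the loss. The infimum runs over all procedures, including those that return nonlinear classifiers.

**Theorem 2.**

*(a) If $k\le2$, then $\mathcal R_n\asymp1\wedge(v/n)$ for every $M$ and $\kappa$.*

*(b) If $k\ge3$ and $M=2$, then*

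$$
1\wedge\frac{v+s_1\omega}{n}\ \lesssim\ \mathcal R_n\ \lesssim\ 1\wedge\frac{v+s_1\omega\log^2s_1}{n}.
$$

*(c) If $k\ge3$ and $M\ge3$, the same lower bound holds, and $\mathcal R_n\lesssim(v+s_1^2\log s_1)/n$.*

The procedures of Section 4 attain all the upper bounds. The term $v/n$ pays for selecting slices and estimating the low-rank mean. The term $s_1\omega/n$ is the price of nonseparability.

The next result shows that this price does not come from estimating the mean, or from allowing indefinite factors in (3.1).

**Theorem 3.** *For $k\ge3$ and $\kappa\ge3$, the bound $\mathcal R_n\gtrsim1\wedge(s_1\omega/n)$ holds in a submodel where $\mu_1$, $\mu_2$ and $\mathcal S$ are known and $\delta$ has rank one. Moreover, there is an absolute constant $k_0$ such that, for $k\ge k_0$, Theorems 1(b) and 2(b) remain true when all factors in (3.1) are positive semidefinite.*

The mechanism is as follows. Suppose that classification relies on a direction with variance $1/\kappa$, which as a matrix has $d$ comparable singular values. Changing one Kronecker factor can correlate this direction with about $ds_1$ other entries, and a good classifier must learn all these correlations. The remaining directions also carry information about the change, but only $d^2/\kappa$ times as much. They are of no help as long as $d\lesssim\sqrt\kappa$.

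## 6. Discussion

The efficiency of TLC survives a second Kronecker term without any eigenvalue condition. With three or more terms, the cost for matrix predictors grows like the square root of the condition number, until it reaches that of unstructured LDA on the selected block.

Three limitations remain. First, the estimators are not claimed to run in polynomial time, so the results describe statistical limits and do not replace the algorithm of Li, Mai and Zhang (2023+). Second, we do not know whether the logarithmic factors are necessary. Third, for $M\ge3$ and $k\ge3$, our bounds match up to a logarithm when $s_1\asymp s_2$ and $\kappa\gtrsim s_2^2$, but we have not proved a matching upper bound for smaller $\kappa$.

## Supplementary Materials

Both losses are bounded. In proving an upper bound, we may therefore assume that it is smaller than a suitable constant.

### S1. Proofs of Lemma 1 and Proposition 1

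**Proof of Lemma 1.** By Warren (1968), $N\ge\nu$ polynomials of degree at most $a$ in $\nu$ variables realize at most $(CaN/\nu)^\nu$ sign patterns. Hence the halfspaces $\{z:\langle z,x\rangle>0\}$, $x\in\mathcal T$, have VC dimension $V\le C\nu\log(ea)$.

By Haussler (1995), their $\zeta$-packing number in $L^1$ of any probability measure is at most $e(V+1)(2e/\zeta)^V$. Under the standard normal law, the $L^1$ distance between two such halfspaces is the angle between their normals divided by $\pi$. This gives the net, and Dudley's entropy integral gives the bound on $w(\mathcal T)$. ∎

**Proof of Proposition 1.** We use the two extreme rays of a planar cone, as in the proofs that states of operator Schmidt rank two are separable (Cariello, 2014; De las Cuevas et al., 2019).

Let $\mathcal V_m$ and $\mathcal V'_m$ be the spans of the mode-$m$ factors of $\Sigma$ and $\Sigma'$. For an operator $W$ and a unit rank-one tensor $y$ on the modes other than $m$, let the *slice* $W(y)$ be the matrix of the quadratic form $x\mapsto W[x\otimes y]$.

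Each of the spaces $\mathcal V_m,\mathcal V'_m$ has dimension at most two and contains a positive definite slice. Its members are therefore simultaneously diagonalizable by congruence. It follows that every member of a tensor product of these spaces is diagonal in a basis of rank-one tensors. In particular,

$$
\text{such an operator is positive semidefinite if it is nonnegative on rank-one tensors.}\tag{S.1}
$$

We replace $\mathcal V_m$ by $\mathcal V'_m$ one mode at a time, starting from $W_0=\Sigma$. Suppose that

$$
W_{m-1}\in\mathcal V'_1\otimes\cdots\otimes\mathcal V'_{m-1}\otimes\mathcal V_m\otimes\cdots\otimes\mathcal V_M
$$

is positive definite, and that its logarithmic ratio to $\Sigma'$ on rank-one tensors is at most $2^{m-1}\epsilon$ in absolute value.

The mode-$m$ slices of $W_{m-1}$ form a compact set of positive definite matrices in a space of dimension at most two. They are therefore nonnegative combinations of two extreme slices, attained at some $y_+$ and $y_-$. Placing mode $m$ first, we can write

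$$
W_{m-1}=W_{m-1}(y_+)\otimes G_++W_{m-1}(y_-)\otimes G_-,
$$

with $G_-=0$ if all slices are proportional. The operators $G_\pm$ are nonnegative on rank-one tensors, so $G_\pm\succeq0$ by (S.1).

Define $W_m=\sum_\pm\Sigma'(y_\pm)\otimes G_\pm$. The hypothesis gives $d_T\{W_{m-1}(y_\pm),\Sigma'(y_\pm)\}\le2^{m-1}\epsilon$, and hence $d_T(W_{m-1},W_m)\le2^{m-1}\epsilon$. This completes the inductive step.

Finally, $W_M$ and $\Sigma'$ both lie in $\bigotimes_m\mathcal V'_m$, so (S.1) gives $d_T(W_M,\Sigma')\le2^M\epsilon$. Summing the distances proves the claim. ∎

### S2. Proof of Proposition 2

The conditions are invariant under a common rescaling, so take $\|\Gamma\|_{\rm op}=1$. Put

$$
E=\Sigma'-\Sigma'',\qquad\lambda=\|\overline E\|_{\rm op}\le4,\qquad L=\Gamma^{-1/2}E=\overline E\,\Gamma^{1/2}.
$$

Then $\|L\|_{\rm op}\le4$.

*Step 1: blocks.* Apply (4.3) to both operators with $F=L(U\otimes V)$ and subtract. This gives $\|F\|_F^2\le2\tau\sqrt R\|F\|_F+8\tau^2R$. Hence

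$$
\|L(U\otimes V)\|_F^2\le16\tau^2R\qquad\text{for all }U\in\mathbb O^{s_1\times R},\ V\in\mathbb O^{s_2\times R}.\tag{S.2}
$$

*Step 2: the worst direction.* Let $b$ be a unit eigenvector with $\overline Eb=\pm\lambda b$, and put $G=\Gamma^{-1/2}b$. Then $LG=\pm\lambda b$ and $\|G\|_F^2\le\gamma$. We write $G$ as the mean of a random low-rank matrix, in the spirit of Maurey's empirical method (Pisier, 1981).

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the $s_1\times s_2$ matrix $G$. Grouping the indices $2^j\le i<2^{j+1}$ gives $G=\sum_{j<J}U_j\Lambda_jV_j^{\rm T}$. Here $\Lambda_j$ has size at most $2^j$ and norm $\sigma_{2^j}$. Monotonicity implies

$$
\sum_j2^j\sigma_{2^j}^2\le2\|G\|_F^2\le2\gamma .
$$

With independent standard normal vectors $\xi_j$, define

$$
T=\sum_{j<J}U_j\Lambda_j\xi_j\xi_j^{\rm T}V_j^{\rm T}.
$$

Then $\mathbb ET=G$ and ${\rm rank}(T)\le J$. The covariance operator of $\xi_j\xi_j^{\rm T}$ is at most $2I$. By independence and (S.2),

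$$
\mathbb E\|LT\|_F^2\le\|LG\|_F^2+2\sum_j\sigma_{2^j}^2\|L(U_j\otimes V_j)\|_F^2\le\lambda^2+64\tau^2\gamma .
$$

The image of $T$ under the operator $E$ has rank at most $2k'J$. Thus $LT$ is a multiple of an element of $\mathcal T$, and $\|LT\|_{\mathcal T}\le\|LT\|_F$. Jensen's inequality yields

$$
\lambda\|b\|_{\mathcal T}=\|\mathbb E\,LT\|_{\mathcal T}\le\lambda+8\tau\sqrt\gamma.\tag{S.3}
$$

*Step 3: conclusion.* Both $\overline{\Sigma'}[b]^{1/2}$ and $\overline{\Sigma''}[b]^{1/2}$ are at most $2$. By (4.2), they differ by at most $2\tau\|b\|_{\mathcal T}$. Therefore $\lambda=|\overline E[b]|\le8\tau\|b\|_{\mathcal T}$.

Multiplying by $\lambda$ and using (S.3) gives $\lambda^2\le8\tau\lambda+64\tau^2\sqrt\gamma$. Since $\gamma\ge1$, we obtain $\lambda\le13\tau\gamma^{1/4}$. ∎

### S3. Proofs of the Upper Bounds

**Theorem 1(a) and (c).** Apply Lemmas 1 and 2 to the whitened sample and the normalized set $\Sigma^{1/2}\mathcal W$.

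In (a), this set comes from a polynomial of degree $M$ in at most $Ms_1$ variables. In (c), up to signs, it comes from $\Sigma^{1/2}{\rm adj}(W)x$, which has $O(s_1^2)$ variables and degree at most $Ms_1^M$. In both cases, $\Sigma$ satisfies (4.1) with probability at least $0.99$. On this event, $|\log(\widehat\Sigma[x]/\Sigma[x])|\le2\tau$ on $\mathcal W$. Proposition 1 then proves (a).

For (c), let $(\lambda_i,u_i)$ be the $\Sigma$-orthonormal generalized eigenpairs of $\widehat\Sigma$, so that

$$
(\widehat\Sigma-\lambda\Sigma)^{-1}=\sum_i\frac{u_iu_i^{\rm T}}{\lambda_i-\lambda}.
$$

Fix $i$ and choose a rank-one $x$ with $\langle x,u_i\rangle\ne0$. As $\lambda\uparrow\lambda_i$, the direction of $(\widehat\Sigma-\lambda\Sigma)^{-1}x\in\mathcal W$ tends to a generalized eigenvector with eigenvalue $\lambda_i$. Hence $|\log\lambda_i|\le2\tau$ for every $i$, that is, $d_T(\widehat\Sigma,\Sigma)\le2\tau$. ∎

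**Lemma S1.** *Fix $\Gamma$. If the sampling covariance $\Sigma$ has Kronecker rank at most $k'$ and $\Gamma/4\preceq\Sigma\preceq4\Gamma$, then $\Sigma$ is admissible with probability at least $1-10^{-3}/s_1$.*

*Proof.* Lemma 1 gives $w(\mathcal T)^2\lesssim s_1J$. Applying Lemma 2 to the convex hull of $\mathcal T$, with $u=Cs_1$, gives (4.2) by homogeneity.

For (4.3), take $\|\Gamma\|_{\rm op}=1$. Its left side equals $|\langle Q,W\rangle|$, where

$$
W=\Sigma^{-1/2}S\Sigma^{-1/2}-I,\qquad Q=\Sigma^{1/2}\Gamma^{-1/2}F(U\otimes V)^{\rm T}\Sigma^{1/2}.
$$

The Frobenius and spectral norms of $Q$ are at most four times those of $F$. For fixed $Q$, Bernstein's inequality for Gaussian quadratic forms gives

$$
|\langle Q,W\rangle|\le C\big(\|Q\|_F\sqrt{u/n}+\|Q\|_{\rm op}\,u/n\big)\tag{S.4}
$$

with probability at least $1-2e^{-u}$.

Write $E=\sum_lA_l\otimes A'_l$. Then $Q$ is a polynomial of degree four in the $O(Rs_1)$ entries of $U$, $V$, $A_lU$ and $A'_lV$. By Lemma 1, the normalized matrices $Q$ have an $s_1^{-3}$-net of logarithmic size $O(Rs_1\log s_1)$. Take $u=CRs_1\log s_1$ and a union bound over these nets and over $R$.

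It remains to pass from the net to all $Q$ with $\|Q\|_F=1$. Such a matrix has $\|Q\|_{\rm op}\ge1/s_1$, so its nearest net point has spectral norm at most $2\|Q\|_{\rm op}$. Also, $\mathbb E\|W\|_F^2\le2s_1^4/n$. By Markov's inequality, the approximation error $s_1^{-3}\|W\|_F$ is at most $C/\sqrt n$ with probability at least $1-10^{-4}/s_1$. Thus (S.4) holds uniformly with a larger constant, and (4.3) follows when $C_0$ is large. ∎

**Theorem 1(b).** This argument covers every $\kappa\ge1$. If $\kappa\ge s_2^2$, Lemma 2 for the whitened sample and the whole unit sphere gives $d_T^2(S,\Sigma)\lesssim s_1s_2/n$.

Otherwise, stage $j$ samples from $\Sigma_j=\Sigma+t_jI$. This operator has Kronecker rank at most $k'$ and condition number at most $\kappa$, and $\Sigma_{j+1}\preceq\Sigma_j\preceq2\Sigma_{j+1}$.

The first pilot is within a factor four of $\Sigma_0$. Suppose the pilot at stage $j$ is within a factor four of $\Sigma_j$. Its condition number is then at most $16\kappa$, and it is independent of the current batch. On the event of Lemma S1, Proposition 2 shows that the output $\widehat\Sigma_j$ satisfies

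$$
\|\Sigma_j^{-1/2}\widehat\Sigma_j\Sigma_j^{-1/2}-I\|_{\rm op}\le104\,\tau\kappa^{1/4}.
$$

There are $O(\log s_1)$ batches, so the square of the right side is $O(s_1\sqrt\kappa\log^2s_1/n)$. We may assume that the right side is at most $1/2$. Then $\widehat\Sigma_j$ is within a factor four of $\Sigma_{j+1}$, and the induction continues.

There are at most $3s_1$ stages, so all succeed with probability at least $0.99$. The last stage gives the claim. ∎

**Theorem 2.** Let $\epsilon^2\le1$ be the covariance bound just proved. With probability at least $0.99$, we have $d_T(\widehat\Sigma,\Sigma)\le\epsilon$ on the true block. We work on this block and omit its subscript. The definition of $\widehat\delta$ gives

$$
\|\widehat\Sigma^{-1/2}(\widehat\delta-\delta)\|_F\le2\sup_x\big|\langle x,\widehat\Sigma^{-1/2}(\tilde\delta-\delta)\rangle\big|,
$$

where $x$ ranges over the normalized tensors $\widehat\Sigma^{-1/2}T$ with $T$ of Tucker ranks at most $2r$.

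Given the first fold, the Gaussian vector on the right has covariance at most $CI/n$. By Lemma 1 and Markov's inequality, the supremum is $O(\sqrt{s_1/n})$ with probability at least $0.99$. Since $\Delta\le3$, the candidate from the true block satisfies

$$
\Sigma[\widehat B_{\mathcal S}-B]\lesssim s_1/n+\epsilon^2 .
$$

Next, condition on the first two folds. There are at most $e^v$ candidates. For $h=\widehat B_{\mathcal S}-B$, the validation criterion minus its value at $B$ equals $\check S[h]+2\langle h,\check SB-\check\delta\rangle$. As $n\ge Cv$, Bernstein's inequality and a union bound show that, with probability at least $0.99$, every candidate satisfies

$$
\tfrac12\Sigma[h]\le\check S[h]\le2\Sigma[h],\qquad|\langle h,\check SB-\check\delta\rangle|\le C\sqrt{\Sigma[h]\,v/n}.
$$

Comparing the selected candidate with that from the true block, and using $v\ge s_1$, gives $\Sigma[\widehat B-B]\lesssim v/n+\epsilon^2$.

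Let $\alpha$ be the angle between $\Sigma^{1/2}\widehat B$ and $\Sigma^{1/2}B$. Since $\Delta\ge1$, we have $\alpha^2\lesssim\Sigma[\widehat B-B]$. The risk of our rule is

$$
\tfrac12\sum_\pm\Phi\big(-\tfrac\Delta2\cos\alpha\pm z\big),\qquad z=\frac{\langle\widehat B,\tilde\mu-(\mu_1+\mu_2)/2\rangle}{\Sigma[\widehat B]^{1/2}} .
$$

The average $\tilde\mu$ is independent of $\tilde\delta$, and hence of $\widehat B$. Thus $z$ is centered normal with variance $O(1/n)$. By Taylor's theorem, the excess risk is $O(\alpha^2+z^2)$, which is $O(v/n+\epsilon^2)$ with total probability at least $0.9$. ∎

### S4. A Three-Term Operator with a Nearly Flat Null Vector

Expanders are known to produce gapped operators with highly entangled ground states (Harrow, 2008; Aharonov et al., 2014). We compress such an operator into three Kronecker terms by a second-order perturbation, in the spirit of Kempe et al. (2006).

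**Lemma S2.** *There are absolute constants $q,c,C$ with the following property. For every multiple $d$ of $q$, there are symmetric $d\times d$ matrices $A,D$, with $I/2\preceq A\preceq CI$, such that*

$$
\mathcal H=A\otimes I+I\otimes A-2D\otimes D
$$

*has a unit null vector $\mathbf e$ with $\|\mathbf e-I/\sqrt d\|_F\le1/4$, and all its other eigenvalues lie in $[c,C]$.*

*Proof.* Write ${\rm dist}(X)$ for the Frobenius distance from $X$ to the multiples of the identity.

Kassabov (2007) proved that the symmetric groups have generating sets of size at most an absolute constant $L_0$ whose Cayley graphs are uniform expanders. Let $O_1,\dots,O_{L_0}$ represent these generators, with repetition if needed, in the standard $R$-dimensional orthogonal representation of the symmetric group on $R+1$ letters. This representation is absolutely irreducible, so conjugation fixes no nonzero traceless matrix. Expansion therefore gives

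$$
\sum_l\|O_lX-XO_l\|_F^2\ge c\,{\rm dist}(X)^2,\qquad X\in\mathbb R^{R\times R}.\tag{S.5}
$$

Set $q=L_0+2$ and $d=qR$, and divide $d\times d$ matrices into blocks of size $R$. For $i\ne j$, let $U_{ij}=I$, except that $U_{2,l+2}=O_l=U_{l+2,2}^{\rm T}$. Write $X=X_{\rm d}+X_{\rm o}$ for the block-diagonal and off-diagonal parts of $X$. Then

$$
\Psi(X):=\sum_{i\ne j}\|U_{ij}X_{jj}-X_{ii}U_{ij}\|_F^2\ge c\,{\rm dist}(X_{\rm d})^2.\tag{S.6}
$$

Indeed, the pairs $(1,j)$ control $X_{jj}-X_{11}$. The pairs $(2,l+2)$ then control the commutators of $X_{11}$ with the $O_l$, and (S.5) applies.

Let $D={\rm diag}(I,2I,\dots,qI)$. Let $W$ have blocks $|i-j|U_{ij}$, with zero diagonal blocks. For small $\eta>0$, put

$$
A_\eta=D^2-\eta W+2(q-1)\eta^2I,
$$

and define $\mathcal H_\eta$ as in the statement with $A_\eta$ in place of $A$. For $i\ne j$, let

$$
Y_{ij}=|i-j|X_{ij}-\eta(U_{ij}X_{jj}+X_{ii}U_{ij}),
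$$

and let $Y_{ii}=0$. The parallelogram law gives

$$
\sum_{i\ne j}\|U_{ij}X_{jj}+X_{ii}U_{ij}\|_F^2=4(q-1)\|X_{\rm d}\|_F^2-\Psi(X).
$$

Completing the square and using $\|W\|_{\rm op}\le q^2$, we find

$$
\mathcal H_\eta[X]=\|Y\|_F^2+\eta^2\Psi(X)+O(\eta\|X_{\rm o}\|_F^2).
$$

Now $\|X_{\rm o}\|_F^2\le2\|Y\|_F^2+C\eta^2\|X\|_F^2$ and ${\rm dist}(X)^2={\rm dist}(X_{\rm d})^2+\|X_{\rm o}\|_F^2$. With (S.6), these give, for small $\eta$,

$$
\mathcal H_\eta[X]\ge c\eta^2{\rm dist}(X)^2-C\eta^3\|X\|_F^2 .
$$

On the other hand, the matrix with $X_{\rm d}=I$ and $Y=0$ satisfies $\mathcal H_\eta[X]\le C\eta^3\|X\|_F^2$.

The smallest eigenvalue $\lambda_1$ thus obeys $|\lambda_1|\le C\eta^3$, and its unit eigenvector $\mathbf e$ has ${\rm dist}(\mathbf e)^2\le C\eta$. Restriction to traceless matrices shows that $\lambda_2\ge c\eta^2-C\eta^3$. Fix a small absolute $\eta$, choose the sign of $\mathbf e$ suitably, and take $A=A_\eta-\lambda_1I/2$. ∎

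### S5. Proofs of the Lower Bounds

The next reduction follows Azizyan et al. (2013) and Cai and Zhang (2019). We need a version in which the covariance varies.

**Lemma S3.** *Suppose that, after a fixed invertible linear map, the model contains $N\ge2$ pairs of class distributions $N(\pm w_j,I+F_j)$ with*

$$
\|w_j\|_F=1,\qquad\|w_j-w_l\|_F\le2\rho,\qquad\|F_j\|_F\le\rho\le1/5 .
$$

*Suppose also that the vectors $\beta_j=(I+F_j)^{-1}w_j$ have pairwise angles $\gtrsim\rho$. If $n\rho^2\le c\log N$ for a small absolute $c$, then $\mathcal R_n\gtrsim\rho^2$.*

*Proof.* Let $\varphi_j$ be the $N(0,I+F_j)$ density and $\varphi$ the standard normal density. Under hypothesis $j$, the excess risk of a classifier is the integral of

$$
e^{-\Delta_j^2/8}\,|\sinh\langle\beta_j,x\rangle|\,\varphi_j(x)
$$

over the set where it disagrees with the Bayes rule. Here $\Delta_j=2\langle w_j,\beta_j\rangle^{1/2}\in[1,3]$.

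Fix $j\ne l$ and let $\alpha$ be the angle between $\beta_j$ and $\beta_l$. In a plane containing these vectors, the two Bayes rules disagree on a wedge of opening $\alpha$. Let $\mathcal A$ consist of the points whose projection lies in the middle third of this wedge and has norm in $[1,2]$. Then $\int_{\mathcal A}\varphi\gtrsim\alpha$, and both linear scores have absolute value $\gtrsim\alpha$ on $\mathcal A$.

With $Q_j=I-(I+F_j)^{-1}$, we have

$$
\log(\varphi_j/\varphi)=\tfrac12(Q_j[x]-{\rm tr}\,Q_j)+O(\rho^2).
$$

Under $\varphi$, given a planar projection of norm at most two, this has bounded absolute mean because $\|Q_j\|_F\le1$. Jensen's inequality then gives $\int_{\mathcal A}\min(\varphi_j,\varphi_l)\gtrsim\alpha$. Hence, for every classifier, the excess risks under $j$ and $l$ sum to at least $c'\rho^2$.

A classifier with excess risk below $c'\rho^2/2$ therefore identifies the hypothesis. The Kullback–Leibler divergences between the laws of the training samples are at most $Cn\rho^2\le0.2\log N$. By Fano's inequality for $N\ge3$, and Pinsker's inequality for $N=2$, every identification rule errs with probability above $0.1$ under some hypothesis. ∎

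**The term $v/n$.** Take $\Sigma=I$ and fix a mode $m$. The sparse Varshamov–Gilbert lemma gives $N\ge2$ unit vectors $z_j\in\mathbb R^{p_m-1}$ with at most $s_m-1$ nonzero entries, pairwise distances at least $1/2$, and $\log N\gtrsim s_m\log(ep_m/s_m)$.

Place $w_j=(\sqrt{1-\rho^2},\rho z_j)$ along one mode-$m$ fiber. These tensors have rank one, and (C1)–(C3) hold. Apply Lemma S3 with $\rho^2=c\{1\wedge(\log N/n)\}$ and maximize over $m$. This gives $\mathcal R_n\gtrsim1\wedge(v/n)$ for all $k$ and $\kappa$.

When $\kappa<3$ we have $s_1\omega\lesssim v$, so from now on let $k\ge3$ and $\kappa\ge3$.

**The term $s_1\omega/n$.** Fix a small absolute constant $c_1$, and then a large absolute constant $C_1$. Let $d$ be the largest positive multiple of $q$ with $2d\le s_2$ and $C_1d^2\le\kappa$. Take $A,D,\mathbf e$ from Lemma S2 and put $\epsilon=c_1/d^2$. If no such multiple exists, take $d=1$ and $A=D=\mathbf e=\epsilon=1$. In both cases, $d\asymp\omega$.

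*Step 1: the covariances.* For $H\in\mathbb R^{d\times(p_1-d)}$, define

$$
\Sigma_H=\begin{pmatrix}A+\epsilon I&H\\H^{\rm T}&I\end{pmatrix}\otimes\begin{pmatrix}I_d&0\\0&0\end{pmatrix}
+I\otimes\begin{pmatrix}A&0\\0&I\end{pmatrix}
-2\begin{pmatrix}D&0\\0&0\end{pmatrix}\otimes\begin{pmatrix}D&0\\0&0\end{pmatrix}.\tag{S.7}
$$

If $M\ge3$, then in each further mode we append the projection on the first coordinate to the first and third terms, and the identity to the second. The blocks below then refer to the slice on which all further indices equal one.

At $H=0$, the operator is block diagonal. It acts as $\mathcal H+\epsilon I$ on the upper left $d\times d$ block and as $I\otimes(I+A)$ on the block below it. All its eigenvalues lie in $[\epsilon,C]$.

The operator $F_H=\Sigma_0^{-1/2}(\Sigma_H-\Sigma_0)\Sigma_0^{-1/2}$ is linear in $H$. It couples only these two blocks, through

$$
K_H=(\mathcal H+\epsilon I)^{-1/2}\{H\otimes(I+A)^{-1/2}\}
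$$

and its transpose. We have

$$
K_H^{\rm T}\mathbf e=\epsilon^{-1/2}H^{\rm T}\mathbf e\,(I+A)^{-1/2},\qquad\|K_H\|_F^2\le\|K_H^{\rm T}\mathbf e\|_F^2+Cd\|H\|_F^2 .
$$

Since $\|\mathbf e-I/\sqrt d\|_F\le1/4$, at least $a=\lceil d/2\rceil$ singular values of the matrix $\mathbf e$ are at least $1/(2\sqrt d)$. Let $U\in\mathbb O^{d\times a}$ contain the corresponding left singular vectors. If the columns of $H$ lie in the range of $U$, then

$$
\frac{c\|H\|_F^2}{d\epsilon}\le\|K_H^{\rm T}\mathbf e\|_F^2\le\frac{\|H\|_{\rm op}^2}{\epsilon},\qquad\|K_H\|_F^2\le2\|K_H^{\rm T}\mathbf e\|_F^2.\tag{S.8}
$$

The last inequality holds because $\epsilon d^2=c_1$ is small. It is immediate when $d=1$.

*Step 2: the packing.* At least half of all $a\times(s_1-d)$ sign matrices have spectral norm at most $C\sqrt{s_1}$. By Hoeffding's inequality, a Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-a(s_1-d)/8}$ of all sign matrices. A greedy packing, started from two opposite matrices, thus gives $N\ge2$ matrices $Z_j$ with

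$$
\|Z_j\|_{\rm op}\le C\sqrt{s_1},\qquad\|Z_j-Z_l\|_F^2\gtrsim ds_1,\qquad\log N\gtrsim ds_1 .
$$

Let $\rho^2=c\{1\wedge(ds_1/n)\}$ and $H_j=c\rho\sqrt{\epsilon/s_1}\,UZ_j$, padded with zero columns. By (S.8), for small enough constants,

$$
\|F_{H_j}\|_F\le\rho\le1/5,\qquad\|H_j\|_{\rm op}^2\le\epsilon,\qquad\|K_{H_j-H_l}^{\rm T}\mathbf e\|_F\gtrsim\rho\quad(j\ne l).\tag{S.9}
$$

After one common rescaling, all the $\Sigma_{H_j}$ satisfy (C3). For $d>1$, this follows from the choice of $C_1$. For $d=1$, the eigenvalues of $\Sigma_0$ lie in $[1,2]$, so $\kappa\ge3$ suffices.

By (S.9), these covariances have pairwise $d_T$-distances $\gtrsim\rho$. The Kullback–Leibler divergences between the laws of the samples are $O(n\rho^2)$. Taking $p_m=s_m$, the testing argument that ends the proof of Lemma S3 gives the lower bounds in Theorem 1.

*Step 3: the mean.* Let $x,y$ be leading singular vectors of $\mathbf e$, so that $\langle\mathbf e,xy^{\rm T}\rangle\ge d^{-1/2}$. Place $xy^{\rm T}$ in the upper left block, and let $w$ be the unit vector in the direction $\Sigma_0^{-1/2}(xy^{\rm T})$. The spectral gap in Lemma S2 gives $\|w-\mathbf e\|_F\le C\sqrt{\epsilon d}\le1/4$. When $d=1$, we have $w=\mathbf e$.

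Set $\mu_2=-\mu_1=\Sigma_0^{1/2}w$. This tensor has rank one and does not depend on $j$. Each $\Sigma_{H_j}$ preserves the space of tensors supported on the first $s_1$ rows and $d$ columns of the chosen slice, so (C2) holds with a fixed block.

After whitening by $\Sigma_0$, the classes are $N(\pm w,I+F_{H_j})$, and (C1) holds. Moreover, $F_{H_j}w\perp w$, so

$$
\beta_j=w-F_{H_j}w+O(\rho^2),\qquad\|\beta_j\|_F=1+O(\rho^2).
$$

For $H=H_j-H_l$, (S.8) and (S.9) give

$$
\|F_Hw\|_F\ge\|K_H^{\rm T}\mathbf e\|_F-\tfrac14\|K_H\|_F\gtrsim\rho .
$$

For small $\rho$, the pairwise angles between the $\beta_j$ are therefore $\gtrsim\rho$. Lemma S3 gives $\mathcal R_n\gtrsim1\wedge(s_1\omega/n)$. This completes Theorem 2 and proves the first assertion of Theorem 3.

**Positive semidefinite factors.** Let $M=2$. Every permutation is a product of two involutions. Hence (S.5) also holds for $2L_0$ symmetric orthogonal matrices $O_l$ of size $d$.

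Put $P_l=(I+O_l)/2$ and

$$
\mathcal H'=\sum_l\{P_l\otimes(I-P_l)+(I-P_l)\otimes P_l\}.
$$

Then $\mathcal H'[X]=\sum_l\|P_lX-XP_l\|_F^2$. Thus $\mathcal H'$ has the null vector $I/\sqrt d$, and its other eigenvalues lie in $[c,C]$.

In (S.7), set $A=0$ and replace the last term by $\mathcal H'$, padded with zeros. Steps 1–3 apply with $\mathbf e=I/\sqrt d$. The first factor is positive semidefinite because $\|H_j\|_{\rm op}^2\le\epsilon$, and all other factors are projections. This proves the lower bounds with $k_0=4L_0+2$. The upper bounds hold on every submodel, which completes Theorem 3. ∎
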